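# On the crude search with unknown leading variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A net of $N$ points in the $n$-dimensional cube is used to maximize functions that satisfy a Lipschitz condition in a weighted maximum metric with unknown weights. Let $A(n,N)$ be the least factor within which the worst-case error of a single net can match, for all weights at once, the lower bound of Sobol' and Bakin. The order of $A(n,N)$ is found for all $n\ge2$ and all $N$. As $n\to\infty$, its supremum over $N$ is asymptotic to $(\log_2n)^{1/2}$, whereas $A(n,N)\sim(\log_2n)^{1/3}$ uniformly for $N\ge n$. For binary digital nets with $N\ge n\ge3$, Sobol' nets included, the corresponding factor is at least $((n-1)/2)^{1/3}$.

*Keywords:* Optimization; Optimal algorithms; Crude search; Quasi-random search; Dispersion; Sperner capacity

## 1. Introduction

A function of many variables often depends strongly on only a few of them. If these leading variables and their Lipschitz constants are known, a suitable rectangular lattice gives a nearly optimal search. Usually they are unknown. Sobol' [9] and Sobol' and Bakin [10] therefore recommended nets that are good for all sets of constants at once. They showed that the error of a $P_\tau$-net exceeds the least possible error at most by a factor $A(n,\tau)$, independent of the constants and of the number $N$ of points. In the eight-dimensional experiments of [10] this factor stayed near 1.9, whatever the number of leading variables.

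The factor is the price paid for not knowing the leading variables, and the value of the recommendation depends on its size. Must it grow with $n$? How small can it be made, and do quasi-random points make it small?

We know of no earlier determination of the best factor, but some bounds follow quickly from known results. Point sets that leave no large box empty [1, 4] give factors that are, with the recent estimate in [12], of order $(n\log n)^{1/2}$. Perfect hashing, which was applied to functions of few variables in [5], reduces this to $O((\log n)^{1/2})$; see Section 4. In the other direction, the pigeonhole argument of [1] can be adapted to give the order $(\log n)^{1/3}$ for large $N$; see Section 5.

The present paper closes this gap. The order of the best factor is found for all $n\ge2$ and $N$. As $n\to\infty$, the factor is $(1+o(1))(\log_2n)^{1/3}$ for all $N\ge n$, and it is $(1+o(1))(\log_2n)^{1/2}$ for the least favourable $N$. The main work is the construction of nets whose two- and three-dimensional projections are all filled efficiently. For $N\ge n$ these nets are exponentially better, in their dependence on $n$, than any binary digital net. All the results concern worst-case errors.

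## 2. Classes of functions and nets

Let $I=[0,1]$, $n\ge2$ and $[u]=\{1,\dots,u\}$. Logarithms are binary, and

$$\lambda=\log n.$$

The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

For a nonzero vector $L=(L_1,\dots,L_n)$ with $L_j\ge0$, let $H(L)$ be the class of functions on $I^n$ such that

$$|f(x)-f(y)|\le\max_jL_j|x_j-y_j|.$$

A *net* $P$ is a list of points $x^{(1)},\dots,x^{(N)}\in I^n$. The crude search returns $\max_kf(x^{(k)})$ in place of $\max f$. Its worst error on $H(L)$ is

$$d(P,L)=\max_{x\in I^n}R(x),\qquad R(x)=\min_k\max_jL_j|x_j-x_j^{(k)}|,$$

and it is attained at $f=R$. Comparing volumes in the coordinate projections gives [10, Theorem 1]

$$d(P,L)\ge c_N(L)=\frac12\max_{\emptyset\ne S\subset[n]}\Big(\frac1N\prod_{j\in S}L_j\Big)^{1/|S|}.\tag{1}$$

When $L$ is known, (1) is nearly attained: the midpoint lattice with $\max(1,\lfloor L_j/(2c_N)\rfloor)$ levels in the $j$th direction has at most $N$ points and error at most $2c_N$. When $L$ is unknown, the quantities of interest are

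$$A(P)=\sup_L\frac{d(P,L)}{c_N(L)},\qquad A(n,N)=\inf_PA(P),$$

where the infimum is over $N$-point nets in $I^n$. Thus $A(n,N)\ge1$ is the best constant with which the estimate of [10, Theorem 2] can hold for any net.

## 3. The best constant

Put

$$\Phi(n,N)=\begin{cases}N^{1/2},&N<\lambda,\\[4pt] \lambda^{1/3}+\Big(\dfrac{\lambda}{\log(2N/\lambda)}\Big)^{1/2},&N\ge\lambda.\end{cases}$$

**Theorem 1.** *For all $n\ge2$ and $N\ge1$,*

$$c\,\Phi(n,N)\le A(n,N)\le C\,\Phi(n,N).$$

The factor therefore rises until $N$ is of order $\lambda$. It then falls slowly, and its order stops changing when $\log N$ reaches $\lambda^{1/3}$. Both the peak and the final level can be found exactly.

**Theorem 2.** *Let $n\to\infty$. Then*

$$\sup_{N\ge1}A(n,N)=(1+o(1))(\log_2n)^{1/2}.\tag{2}$$

*If $N=N(n)$ satisfies $(\log N)/(\log n)^{1/3}\to\infty$, then*

$$A(n,N)=(1+o(1))(\log_2n)^{1/3}.\tag{3}$$

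*In particular, (3) holds uniformly for $N\ge n$.*

To attain the optimal order, the number of trials need not be fixed in advance.

**Corollary 3.** *For every $n\ge2$ there is an infinite sequence in $I^n$ whose initial segments $P_N$ satisfy $A(P_N)\le C\,A(n,N)$ for all $N$.*

**Remark.** A deterministic sequential choice of the points does not help. Apply such a search to $f\equiv0$ and let $P$ be the resulting net. The function $R$ vanishes on $P$, so it produces the same points and the error $d(P,L)$.

## 4. Empty boxes

An *$s$-box* is a set $B=\{x\in I^n: x_j\in B_j,\ j\in S\}$, where $|S|=s$ and the *sides* $B_j\subset I$ are intervals of positive length. The sides are closed unless stated otherwise. The *width* $w_j$ of a side is $2|B_j|$ if it contains 0 or 1, and $|B_j|$ otherwise. Put $w(B)=\prod_{j\in S}w_j$, so that

$$|B|\le w(B)\le2^s|B|.$$

Denote by $F_s(n,\delta)$ the least number of points that meet all $s$-boxes in $I^n$ with $w(B)\ge\delta$. It is zero for $\delta>2^s$.

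**Lemma 4.** (a) *If $\sum_{s=1}^nF_s(n,\rho^s/N)\le N$, then $A(n,N)\le\rho$.*

(b) *If an $N$-point net $P$ misses an $s$-box $B$ whose sides are open in $I$ and have widths at most 1, then $A(P)\ge(Nw(B))^{1/s}$.*

**Proof.** (a) Unite the corresponding point sets and complete the union to $N$ points. Given $L$ and $x$, put $r=\rho c_N(L)$ and $S=\{j:L_j>r\}$. If $S$ is empty, then $R(x)\le r$. Otherwise consider the box with sides $I\cap[x_j-r/L_j,\,x_j+r/L_j]$, $j\in S$. Its widths are at least $2r/L_j$, so (1) gives $w(B)\ge\rho^{|S|}/N$. The box contains a point of the net, and again $R(x)\le r$.

(b) We may assume $Nw(B)\ge1$. Put $L_j=2/w_j$ for $j\in S$ and $L_j=0$ otherwise. Let $x_j$ be the endpoint of $I$ contained in $B_j$ if there is one, and the midpoint of $B_j$ otherwise. Then $R(x)\ge1$, while $c_N(L)=(Nw(B))^{-1/s}$. □

The only external result needed below is Larcher's bound [1, Section 4]: for $s\ge2$ there are $m$ points in $I^s$ that leave no empty axis-parallel box of volume greater than $2^{7s+1}/m$. Hence for $0<\gamma\le1$ there is a set $Q_s(\gamma)\subset I^s$ that meets all boxes of volume at least $\gamma$ and has

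$$|Q_s(\gamma)|\le2^{8s}/\gamma.\tag{4}$$

A random map $h:[n]\to[s]$ is injective on a given $s$-set with probability at least $e^{-s}$. So there is a *perfect family* of $\lceil se^s\ln n\rceil$ maps, that is, a family containing an injective map for each $s$-set. Take the points $(y_{h(1)},\dots,y_{h(n)})$ with $h$ in this family and $y\in Q_s(2^{-s}\delta)$. For $s=1$ take equidistant points on the diagonal. We obtain, with an absolute constant $C_1$,

$$F_1(n,\delta)\le2/\delta,\qquad F_s(n,\delta)\le C_1^s\lambda/\delta\quad(s\ge2).$$

Consequently, for $\rho\ge2C_1$ and $m\ge2$,

$$F_1(n,\rho/N)+\sum_{s\ge m}F_s(n,\rho^s/N)\le N\Big(\frac2\rho+2\lambda\Big(\frac{C_1}\rho\Big)^m\Big).\tag{5}$$

With $m=2$ this gives $A(n,N)\le C\lambda^{1/2}$. It also shows that only $F_2$ and $F_3$ require closer study.

## 5. Lower bounds

The first two arguments adapt [1, Lemmas 1 and 2]. Let $P$ be any $N$-point net. For every coordinate and every integer $K\ge1$, some open interval of length $K/(N+K)$ contains this coordinate of fewer than $K$ points. Indeed, $I$ contains $\lfloor N/K\rfloor+1$ disjoint intervals of that length.

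First, let $N<\lambda$. For each $j$ record the set of points with $x_j\ge\frac12$. Since $2^N<n$, two indices $i,j$ have the same record. The box $x_i<\frac12<x_j$ is empty, and Lemma 4(b) gives

$$A(n,N)^2\ge N\qquad(N<\lambda).\tag{6}$$

Second, let $n\ge3$ and $K=\lceil\log(n-1)\rceil$. Choose an interval as above for $x_1$, and apply the same argument to the points lying over it and to the other $n-1>2^{K-1}$ coordinates. This produces an empty 3-box with widths $K/(N+K),1,1$. Hence

$$A(n,N)^3\ge\frac{NK}{N+K},\qquad K=\lceil\log(n-1)\rceil.\tag{7}$$

Third, let $N\ge\lambda$, and let $K$ now be the least integer with $\sum_{t\le K}\binom Nt\ge n$. Then $1\le K\le N$. For each $j$ choose an interval $J_j$ as above and record the set of points with $x_j\in J_j$. Two indices $i,j$ have the same record. The complement of $J_j$ contains an interval that is open in $I$, contains 0 or 1, and has width $N/(N+K)$. Together with $J_i$ it forms an empty box, so

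$$A(P)^2\ge \frac{KN^2}{(N+K)^2}\ge \frac K4.$$

Since $\lambda\le K\log(eN/K)$, the number $t=\lambda/K$ satisfies

$$t\le\log(et)+\log(N/\lambda)\le t/2+2+\log(N/\lambda).$$

Thus $t\le4\log(2N/\lambda)$, and

$$A(n,N)^2\ge\frac{\lambda}{16\log(2N/\lambda)}\qquad(N\ge\lambda).\tag{8}$$

Inequalities (6)–(8) and $A(n,N)\ge1$ prove the lower bound in Theorem 1.

## 6. Selectors

An *$(n,u)$-selector* is a matrix with $n$ columns and entries in $[u]\cup\{*\}$ that has the following property: for all columns $i\ne j$ and every symbol $a\in[u]$, some row has $a$ in column $i$ and $*$ in column $j$. Let $T(n,u)$ be the least possible number of rows.

A selector may be repeated with fresh symbols, and surplus symbols may be replaced by $*$. One may also index columns by words of length $m$ over $[q]$ and stack $m$ copies of a $(q,u)$-selector, the $t$th copy reading the $t$th letter. Therefore

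$$T(n,u)\le\lceil u/u_0\rceil\,\lceil\lambda/\log q\rceil\,T(q,u_0).\tag{9}$$

Since $T(2,1)=2$, we have $T(n,u)\le2u\lceil\lambda\rceil$. The aim of this section is to gain a factor $\log u$.

We use a familiar property of the vertices of a sum of polytopes. It is a many-directional form of the first and last difference argument of Gargano, Körner and Vaccaro [8]; see also [2].

**Lemma 5.** *Let $X,Y\subset\mathbb Z^{m+1}$ be finite, and let all points of $Y$ have the form $(t,|t|^2)$, $t\in\mathbb Z^m$. Let $\zeta\ne\zeta'$ be functions on $X$. For every $y\in Y$ there is an $x\in X$ such that $\zeta(x)\ne\zeta'(x)$, while $\zeta$ and $\zeta'$ agree at all points $x+y-y'\in X$ with $y'\in Y\setminus\{y\}$.*

**Proof.** If $y=(t_0,|t_0|^2)$, the linear function $(t,\theta)\mapsto\theta-2\langle t,t_0\rangle$ has its unique minimum on $Y$ at $y$. Let $x$ minimize this function on the set where $\zeta\ne\zeta'$. Its value at $x+y-y'$ is smaller than at $x$. □

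The next construction starts from Behrend's sphere [3] and from matchings between parallel hyperplanes, similar to the induced matchings in [7]. Each such matching uses only a small part of the space. We superimpose many of them and tell them apart by parity.

**Theorem 6.** *For all $n\ge2$ and $u\ge1$,*

$$T(n,u)\le Cu\Big(\frac{\lambda}{\log(2u)}+\lambda^{3/5}\Big).$$

**Proof.** *Parameters.* Fix an integer $b\ge2$, put $k=b^8$, and choose a prime $p$ with $b^{10}<p\le2b^{10}$. Among the integer vectors $(1,z_2,\dots,z_k)$ with $0\le z_i<b$, choose a largest set $Z$ on which $|z|^2$ has a constant value $\sigma$. Then

$$|Z|\ge b^{k-11}\ge b^{k/2}.$$

Distinct $z,z'\in Z$ are linearly independent modulo $p$, and

$$0<\langle z,z'\rangle<\sigma<p.\tag{10}$$

Let $X=\{0,\dots,2b-1\}^{10}\times\{0,\dots,40b^2-1\}$. In $X$ choose $p$ points of the form $(t,|t|^2)$, and denote their set by $Y=\{y_r:r\in\mathbb F_p\}$. We have $|X|=10(2b)^{12}$ and $|X+Y|\le2^{11}|X|$.

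*Construction.* The columns are all functions $\zeta:X\to Z$. A *cell* is a triple

$$(\nu,e,\xi)\in(X+Y)\times\{0,1\}\times\mathbb F_p^k.$$

Each cell is given eight rows, four called even and four called odd. We say that $r\in\mathbb F_p$ *occupies* the cell in column $\zeta$ if

$$\nu-y_r\in X\quad\text{and}\quad\langle\xi,\zeta(\nu-y_r)\rangle=r+e\sigma\ \text{ in }\mathbb F_p.$$

The *load* of the cell in this column is the number of its occupants.

Fix $\zeta$, $r$ and $x\in X$, and write $z=\zeta(x)$, $\nu=x+y_r$. Then $r$ occupies both cells of each of the $p^{k-1}$ disjoint pairs

$$(\nu,0,\xi),\quad(\nu,1,\xi+z),\qquad\text{where }\langle\xi,z\rangle=r.\tag{11}$$

Consider $r'\ne r$. If $\nu-y_{r'}\notin X$ or $\zeta(\nu-y_{r'})=z$, then $r'$ occupies none of these cells. Otherwise, by linear independence, it occupies a fraction $1/p$ of the first cells and a fraction $1/p$ of the second cells. So the two cells of a pair have, on average, fewer than two other occupants in total. In more than half of the pairs this total is at most 3, and then both loads are at most 4. Select $h=(p^{k-1}+1)/2$ such pairs and assign the symbol $(r,t)$ to both cells of the $t$th pair.

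Do this for all $r$ and $x$. A cell receives at most one symbol from each occupant, and receives none if its load exceeds 4. In column $\zeta$, write these symbols in distinct rows of the cell, using the rows whose parity is that of the load. All other entries are $*$.

*Verification.* Let $\zeta\ne\zeta'$ and a symbol $(r,t)$ be given. Take $x$ from Lemma 5 with $y=y_r$, and consider the $t$th selected pair (11) for $\zeta,r,x$. The occupants of its cells other than $r$ are the same in both columns. In column $\zeta'$ the element $r$ cannot occupy both cells, since subtraction would give $\langle\zeta(x),\zeta'(x)\rangle\equiv\sigma\pmod p$, contrary to (10). So the two loads of one of these cells differ by exactly 1. The row of this cell that has $(r,t)$ in column $\zeta$ has $*$ in column $\zeta'$.

*Counting.* Put $m_b=b^8\log b$. We have built a $(q,u_0)$-selector with $q=|Z|^{|X|}$, $u_0=ph\ge p^k/2$ and $16|X+Y|p^k$ rows. Thus

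$$\log q\ge\tfrac12|X|m_b,\qquad\log u_0\le11m_b,\qquad T(q,u_0)\le C|X|u_0,\qquad|X|\le Cm_b^{3/2}.$$

If $\log u\ge11m_b$, then (9) yields

$$T(n,u)\le Cu\,(\lambda/m_b+m_b^{3/2}).$$

Let $\mu=\min(\log(2u),\lambda^{2/5})$, and take the largest $b\ge2$ with $12m_b\le\mu$. The ratios $m_{b+1}/m_b$ are bounded, so $m_b\ge c\mu$ and $T(n,u)\le Cu\lambda/\mu$. If there is no such $b$, then $\mu\le C$, and the same estimate follows from $T(n,u)\le2u\lceil\lambda\rceil$. □

## 7. Nets of optimal order

For $a\in[u]$ let $\Delta_a^u=[(a-1)/u,\,a/u]$, and let $\varphi_a^u(y)=(a-1+y)/u$ be the affine map of $I$ onto $\Delta_a^u$. An interval of length at most $1/u$ has at least half of its length in one of the $\Delta_a^u$.

Let $0<\delta\le4$, $\gamma=\delta/4$ and $u=\lfloor\gamma^{-1/2}\rfloor$. For each row of an $(n,u)$-selector and each $(y_1,y_2)\in Q_2(u\gamma/2)$, form a point of $I^n$ by replacing every symbol $a$ by $\varphi_a^u(y_1)$ and every $*$ by $y_2$.

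A 2-box with $w\ge\delta$ contains a 2-box of volume exactly $\gamma$. Let its sides be $B_i,B_j$, with $|B_i|\le\gamma^{1/2}\le1/u$. Choose $\Delta_a^u$ containing at least half of $B_i$, and a row with $a$ in column $i$ and $*$ in column $j$. The rectangle $(\varphi_a^u)^{-1}(B_i\cap\Delta_a^u)\times B_j$ has area at least $u\gamma/2$, so the box contains one of our points. Since $(2u)^3\ge8/\delta$, estimate (4) and Theorem 6 give the following result.

**Corollary 7.** *For $0<\delta\le4$,*

$$F_2(n,\delta)\le\frac C\delta\Big(\frac{\lambda}{\log(8/\delta)}+\lambda^{3/5}\Big).$$

**Proof of Theorem 1.** Only the upper bound remains. If $N<\lambda$, take $\rho=3N^{1/2}$ in Lemma 4(a). The terms with $s\ge2$ vanish, and the first term is less than $N$.

If $N\ge\lambda$, take $\rho=\kappa\Phi(n,N)$ with a large absolute constant $\kappa$. By (5) with $m=3$, the terms with $s\ne2$ have sum at most $CN/\kappa$. The term with $s=2$ vanishes unless $\delta=\rho^2/N\le4$. In that case the inequality $\Phi\le2\lambda^{1/2}$ gives

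$$\log(2N/\lambda)\le\log(8/\delta)+2\log\kappa\le(1+2\log\kappa)\log(8/\delta).$$

By Corollary 7 this term is at most $CN(1+2\log\kappa)/\kappa^2$. For large $\kappa$ the total is at most $N$. □

**Proof of Corollary 3.** List consecutively the nets of Theorem 1 with $1,2,4,\dots$ points. Then $P_N$ contains one of them, with $N'\ge N/4$ points. It remains to note that $c_{N'}\le4c_N$ and $\Phi(n,N')\le C\Phi(n,N)$. □

## 8. Balanced matrices

Exact constants require an extremal construction. A connection between empty boxes and qualitatively independent partitions was observed in [6]. The core of the next lemma is a case of the theorem of [8] on the Sperner capacity of a family of graphs. We prove it directly from Lemma 5 and add a balancing property that is needed in Section 9.

Identify $\mathbb Z_v$ with $[v]$. A word is *balanced* if it contains all $v$ symbols equally often.

**Lemma 8.** *Let $v\ge3$, $D\ge1$ and $M\ge2D$ be integers, and let $\varepsilon>0$. There are arbitrarily large $q$ for which a matrix $G$ over $\mathbb Z_v$ with $q$ columns has the following properties.*

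(a) *The rows are divided into $M$ layers of $\ell$ rows each, and $D\ell\le(1+\varepsilon)\log q$.*

(b) *Every row is balanced, and the first column is zero.*

(c) *Let $U,V\subset\mathbb Z_v$ have at least three elements each, and let $W$ be a set of layers with*

$$4|U||V||W|\ge Dv^2.\tag{12}$$

*For any distinct columns $i,k$ other than the first, some row of a layer in $W$ has its $i$th entry in $U$ and its $k$th entry in $V$.*

**Proof.** Call a triple $(U,V,W)$ satisfying (12) with $U\cap V=\emptyset$ a *requirement*. Since $M\ge2D$, requirements exist; number them $r=1,2,\dots$. Let $\Sigma$ be the set of $M$-tuples of balanced words of length $vb$, one word for each layer.

For a given requirement, call two elements of $\Sigma$ equivalent if they agree in the layers outside $W$ and, in each layer of $W$, they have

- the same symbols outside $U\cup V$ in the same places;
- the same subword of symbols from $U$;
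- the same subword of symbols from $V$.

Within a class only the set of places of the $U$-symbols can vary, and its size in each layer is fixed. So for any two distinct equivalent elements, there is a place in a layer of $W$ where the first has a symbol from $U$ and the second has a symbol from $V$.

Each class has $\binom{b|U|+b|V|}{b|U|}^{|W|}$ elements. The binary entropy of $t\in I$ is at least $4t(1-t)$. As $b\to\infty$, the logarithm of the class size is therefore at least

$$(1-o(1))\,\frac{4b|U||V||W|}{|U|+|V|}\ge(1-o(1))Dvb.$$

Given $\eta>0$, fix $b$ so large that each requirement has at most $J=\lfloor|\Sigma|\,2^{-(1-\eta)Dvb}\rfloor$ classes. Let $\chi_r:\Sigma\to\mathbb Z_J$ assign distinct numbers to the classes of the $r$th requirement.

Let $Y$ consist of the points $y_r=(r,r^2)$, and let $X\subset\mathbb Z^2$ be a large square. Associate with $\zeta:X\to\Sigma$ the function

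$$\nu\mapsto\sum_{r:\ \nu-y_r\in X}\chi_r(\zeta(\nu-y_r)),\qquad\nu\in X+Y.$$

Let $\mathcal C$ be a largest set of functions $\zeta$ that have the same associated function. Since $|X+Y|/|X|\to1$, for large $X$ we have

$$\log|\mathcal C|\ge|X|\log|\Sigma|-|X+Y|\log J\ge(1-2\eta)Dvb|X|.$$

For distinct $\zeta,\zeta'\in\mathcal C$ and any $r$, take $x$ from Lemma 5 with $y=y_r$. Comparison of the sums at $\nu=x+y_r$ shows that the distinct elements $\zeta(x),\zeta'(x)$ are equivalent for the $r$th requirement. Now read each $\zeta\in\mathcal C$ as a column with $vb|X|$ entries in each layer. These columns satisfy the conclusion of (c) for every requirement.

To obtain balance, index the columns of $G$ by the pairs $(a,\zeta)$, where $a\in\mathbb Z_v$ and $\zeta$ is either an element of $\mathcal C$ or the zero column. The column $(a,\zeta)$ is $\zeta$ with $a$ added to every entry, and $(0,0)$ comes first. To each layer add one extra row for every pair of permutations $\pi,\pi'$ of $\mathbb Z_v$ with $\pi'(0)=0$. This row has $\pi(a)$ in the columns $(a,\zeta)$, $\zeta\in\mathcal C$, and $\pi'(a)$ in the column $(a,0)$.

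Property (b) is clear. We have $q=v(|\mathcal C|+1)$ and $\ell=vb|X|+v!\,(v-1)!$, so (a) holds for small $\eta$ and large $X$.

For (c), consider first two columns $(a,\zeta),(a,\zeta')$ with $\zeta,\zeta'\in\mathcal C$. If $U$ and $V$ are disjoint, use the requirement $(U-a,V-a,W)$. Otherwise use an extra row with $\pi(a)\in U\cap V$. For any other pair of columns not including the first, the extra rows of each layer contain every pair of distinct nonzero symbols. Such a pair exists in $U\times V$. □

**Corollary 9.** *For every $\varepsilon>0$ and all sufficiently large $n$, the inequality $F_2(n,\delta)\le(1+\varepsilon)\lambda/\delta$ holds for all $\delta>0$.*

**Proof.** It suffices to obtain the factor $1+C\varepsilon$ for $\varepsilon\le1/8$. Corollary 7 settles $\delta\le\delta_0$ for a suitable $\delta_0=\delta_0(\varepsilon)\le1$. Fix a matrix from Lemma 8 with

$$v\ge8/(\varepsilon\delta_0),\qquad D\ge4/\varepsilon,\qquad M\ge2D/\delta_0.$$

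For $\delta_0<\delta\le4$, keep a set $W$ of $\lceil(1-\varepsilon)^{-2}D/\delta\rceil\le M$ layers. Delete the first column and replace each symbol $a$ by a point of $\Delta_a^v$. This gives at most $(1+C\varepsilon)(\log q)/\delta$ points in $I^{q-1}$.

Consider a 2-box with $w(B)\ge\delta$ and side lengths $\alpha,\beta$. Then $4\alpha\beta\ge\delta$, so $\alpha,\beta\ge\delta_0/4$. Let $U$ and $V$ index the intervals $\Delta_a^v$ contained in the two sides. We have $|U|\ge v\alpha-2\ge(1-\varepsilon)v\alpha\ge3$, and likewise for $V$. So (12) holds and the box is met.

Finally, index $n$ coordinates by words of length $\lceil\lambda/\log(q-1)\rceil$ over $[q-1]$, and take one copy of the net for each position, as in (9). □

## 9. Nets for three variables

The same bound holds for small 3-boxes. This is the main step towards (3).

**Theorem 10.** *For every $\varepsilon>0$ there are $n_0$ and $\delta_0>0$ such that*

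$$F_3(n,\delta)\le(1+\varepsilon)\lambda/\delta\qquad(n\ge n_0,\ 0<\delta\le\delta_0).$$

By shrinking the sides, we need consider only 3-boxes with $w(B)=\delta$. Their volume is at least $\delta/8$, and their shortest side has length at most $\delta^{1/3}$. We first treat two kinds of boxes that can be met with few points.

**Lemma 11.** *Fix integers $q,q'\ge3$ and $g\ge1$. For sufficiently small $\delta$, the following statements hold for 3-boxes with $w(B)=\delta$.*

(a) *In $I^q$, all boxes having two sides of length at most $1/g$ can be met by at most $C\,T(q,g)/(g\delta)$ points.*

(b) *Let the coordinates of $I^{qq'}$ be indexed by $[q]\times[q']$. Consider the boxes in which the index of the shortest side has the same first component as exactly one of the other two indices. All of them can be met by at most $C/\delta$ points.*

**Proof.** Put $u=3^{q-2}$. Define a matrix $E_q$ with $q$ columns and $9u$ rows, indexed by $\xi\in\mathbb Z_3^q$. For each $j$, the vectors with $\xi_j=0$ form $u$ cosets of the subgroup generated by $(1,\dots,1)-e_j$, where $e_j$ is the $j$th unit vector. The entry in row $\xi$ and column $j$ is the number of the coset of $\xi$ if $\xi_j=0$, and $*$ otherwise. Every other coordinate vanishes on exactly one of the three elements of a coset. Hence any symbol in column $j$ occurs together with $*$ in any two other prescribed columns.

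(a) Take a row of $E_q$, a row of a smallest $(q,g)$-selector, and $y\in Q_3(ug\delta/32)$. Define a point as follows. A coordinate equals $\varphi_a^u(y_1)$ if the first row has a symbol $a$ there. Otherwise it equals $\varphi_{a'}^g(y_2)$ if the second row has a symbol $a'$ there. In the remaining case it equals $y_3$.

Let $\delta^{1/3}\le1/u$. Given a box, choose $\Delta_a^u$ and $\Delta_{a'}^g$ containing at least half of its shortest and second shortest sides. The two rows can be chosen so that the three relevant coordinates are $\varphi_a^u(y_1),\varphi_{a'}^g(y_2),y_3$. The admissible $y$ then fill a box of volume at least $ug\delta/32$. The count follows from (4).

(b) Put $u'=3^{q'-2}$. Take a row of $E_q$, a row of $E_{q'}$, and $y\in Q_3(uu'\delta/16)$. The coordinate $(i,i')$ is determined by entry $i$ of the first row and entry $i'$ of the second. It equals $y_3$ if the first entry is $*$, and $y_2$ if only the second entry is $*$. If both are symbols, it equals $\varphi_a^{uu'}(y_1)$, where $a\in[uu']$ numbers the pair of symbols.

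For a box of the stated kind and any $a$, the rows can be chosen so that the coordinate of the shortest side is $\varphi_a^{uu'}(y_1)$, the coordinate sharing its first component is $y_2$, and the third is $y_3$. For $\delta^{1/3}\le1/(uu')$ we conclude as in (a). There are $81uu'$ pairs of rows, so the number of points is at most $C/\delta$. □

**Proof of Theorem 10.** Again it suffices to obtain $1+C\varepsilon$ for $\varepsilon\le1/8$. Choose integers

$$g\ge2^{1/\varepsilon},\qquad v\ge2g/\varepsilon,\qquad D\ge4/\varepsilon,\qquad M\ge Dg^2/\varepsilon.$$

Fix a matrix $G$ from Lemma 8 with $(\log q)^{2/5}\ge1/\varepsilon$. We first show that

$$F_3(q,\delta)\le(1+C\varepsilon)(\log q)/\delta\tag{13}$$

for all sufficiently small $\delta$.

*The main net.* Fix $j\in[q]$. Add a symbol $a$ to all entries of $G$, and permute the columns so that the first column goes to place $j$. Over all $a$ and all such permutations this gives $v(q-1)!$ matrices. Each has a constant $j$th column and satisfies Lemma 8(c) for the other columns.

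The rows of these matrices together contain every balanced word of length $q$ equally often. Indeed, for fixed $a$, the images of any one row of $G$ are uniformly distributed over the balanced words with $j$th entry $a$. Therefore *the multiset of all the rows does not depend on $j$*.

Let $K$ be the least multiple of $v(q-1)!$ for which

$$\tau=\frac1{KM}\le\frac{(1-\varepsilon)^3\delta}{D}.\tag{14}$$

Repeating the above multiset, we obtain a list $\Omega$ of $KM\ell$ words. For each $j$ separately, $\Omega$ can be partitioned into $K$ matrices of the kind described, with $K/v$ matrices for each value $a$ of the $j$th column.

We use the $j$th partition to assign a $j$th coordinate to every member of $\Omega$. Arrange its matrices in order of increasing $a\in[v]$, and give the interval $\Delta_t^K$ to the $t$th matrix. Divide this interval into $M$ parts of length $\tau$. All rows of the $m$th layer receive the midpoint of the $m$th part.

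When this has been done for all $j$, each $\omega\in\Omega$ has become a point $x\in I^q$, and

$$x_i\in\Delta^v_{\omega_i}\quad\text{for every }i.\tag{15}$$

The number of points is $\ell/\tau$. As $\delta\to0$ we have $\delta/\tau\to(1-\varepsilon)^{-3}D$. By Lemma 8(a), the number of points is at most $(1+C\varepsilon)(\log q)/\delta$ for small $\delta$.

*Meeting the boxes.* Let $w(B)=\delta$. Denote the shortest side by $B_j$ and the others by $B_i,B_k$, with lengths $\alpha,\beta$. There are three cases.

First, suppose that $\alpha,\beta>1/g$ and that $B_j$ contains none of the points $0,1/K,\dots,1$. Then $B_j$ lies in the interval of one matrix of the $j$th partition, and $4\alpha\beta|B_j|\ge\delta$. In particular $|B_j|/\tau\ge D/4\ge1/\varepsilon$. The set $W$ of layers of this matrix whose midpoints belong to $B_j$ satisfies

$$|W|\ge|B_j|/\tau-1\ge(1-\varepsilon)|B_j|/\tau.$$

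Let $U,V$ index the intervals $\Delta_a^v$ contained in $B_i,B_k$. Then $|U|\ge(1-\varepsilon)v\alpha\ge3$ and $|V|\ge(1-\varepsilon)v\beta\ge3$. By (14),

$$4|U||V||W|\ge(1-\varepsilon)^3v^2\delta/\tau\ge Dv^2.$$

Lemma 8(c) and (15) show that the main net meets $B$.

Second, suppose that $\alpha,\beta>1/g$ and that $B_j$ contains a multiple of $1/K$. Add the points $(y_{h(1)},\dots,y_{h(q)})$, where $h$ belongs to a perfect family of maps $[q]\to[3]$, one coordinate of $y\in I^3$ is a multiple of $1/K$, and the other two are multiples of $1/g$. These points meet all such boxes. For small $\delta$ we have $K\le2D/(M\delta)$, so their number is at most

$$CKg^2\log q\le C\varepsilon(\log q)/\delta.$$

Third, suppose that $\min(\alpha,\beta)\le1/g$. Add the net of Lemma 11(a). By Theorem 6 and the choice of $g$ and $q$, it has at most $C\varepsilon(\log q)/\delta$ points. This proves (13).

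*Passage to arbitrary $n$.* The range of $\delta$ in (13) depends on $q$. We keep $q$ fixed, so that the range will not depend on $n$. Put

$$m=\Big\lceil\frac{\lambda}{(1-3\varepsilon)\log q}\Big\rceil,\qquad q'=\lceil(2q)^{1/\varepsilon}\rceil.$$

A Hamming ball of radius $\theta m$ in $[q]^m$ contains at most $2^mq^{\theta m}$ words. Since $q^{(1-2\varepsilon)m}2^{-m}\ge n$, a greedy choice gives words $a(1),\dots,a(n)\in[q]^m$, any two of which differ in more than $2\varepsilon m$ positions. Similarly, since $(q')^{\varepsilon m}2^{-m}\ge n$, there are words $a'(1),\dots,a'(n)\in[q']^m$, any two of which agree in fewer than $\varepsilon m$ positions.

For each position $t\in[m]$ transfer two nets to $I^n$. From the net (13), let coordinate $i$ copy coordinate $a_t(i)$. From the net of Lemma 11(b), let it copy coordinate $(a_t(i),a'_t(i))$.

Consider a 3-box in $I^n$ with $w(B)=\delta$, shortest side $B_j$ and other sides $B_i,B_k$. By the distance properties, there is a position $t$ with

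$$a_t(i)\ne a_t(k),\qquad a'_t(j)\notin\{a'_t(i),a'_t(k)\}.$$

If $a_t(j)$ differs from both $a_t(i)$ and $a_t(k)$, the first net meets the box. Otherwise the three pairs $(a_t,a'_t)$ are distinct and satisfy the condition of Lemma 11(b), so the second net meets it. The total number of points is at most

$$m\big((1+C\varepsilon)\log q+C\big)/\delta\le(1+C\varepsilon)\lambda/\delta$$

for large $n$. All restrictions on $\delta$ depended on $\varepsilon$ only. □

## 10. Exact asymptotics

**Proof of Theorem 2.** The lower bound in (2) follows from (6) with $N=\lceil\lambda\rceil-1$. Under the hypothesis of (3) we have $N/\lambda\to\infty$, and the lower bound follows from (7).

For the upper bounds, fix $\varepsilon>0$ and apply Lemma 4(a).

For (2), take $\rho^2=(1+2\varepsilon)\lambda$. By Corollary 9, the term with $s=2$ is at most $N(1+\varepsilon)/(1+2\varepsilon)$ for large $n$. By (5) with $m=3$, the other terms have sum $O(N\lambda^{-1/2})$, uniformly in $N$. The total is at most $N$ for large $n$.

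For (3), take $\rho^3=(1+2\varepsilon)\lambda$. Since $\rho^3/N\to0$, Theorem 10 bounds the term with $s=3$ by $N(1+\varepsilon)/(1+2\varepsilon)$ for large $n$. By (5) with $m=4$, the terms with $s=1$ and $s\ge4$ have sum $O(N\lambda^{-1/3})$. By Corollary 7, the remaining term is at most

$$CN\Big(\frac{\lambda^{1/3}}{\log(8N/\rho^2)}+\lambda^{-1/15}\Big)=o(N).$$

Again the total is at most $N$ for large $n$. □

**Remark.** Theorem 2 remains true if $c_N(L)$, in the definition of $A$, is replaced by the error of the best $N$-point net for known $L$. The upper bounds persist by (1). In the examples giving the lower bounds, all nonzero ratios $L_j/c_N$ tend to infinity, so the lattice of Section 2 has error $(1+o(1))c_N$.

**Remark.** The exponent $1/3$ in the hypothesis of (3) cannot be lowered. If $N\ge\lambda$ and $\log N=o(\lambda^{1/3})$, then $A(n,N)/\lambda^{1/3}\to\infty$ by (8).

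## 11. Quasi-random nets

A net with $N=2^m$ points is a *binary digital net* if its points can be indexed by $\mathbb F_2^m$ so that every binary digit of every coordinate is an affine function of the index. This includes the initial segments of length $2^m$ of the Sobol' $LP_\tau$-sequences used in [10], with any direction numbers, as well as their digital shifts and linear scramblings.

**Theorem 12.** *Let $P$ be a binary digital net in $I^n$. If $1\le k\le n-2$ and $N\ge\binom{n-1}k$, then*

$$A(P)\ge\Big(\frac12\binom{n-1}k\Big)^{1/(2k+1)}.$$

**Proof.** Choose $t$ with $2^t<\binom{n-1}k\le2^{t+1}$. Then $0\le t<m$. The first $m-t$ digits of $x_1$ define an affine map into $\mathbb F_2^{m-t}$. If this map is not onto, there is an empty 1-box of width $2^t/N$.

Otherwise fix one fibre of the map, which has dimension $t$. The first digits of $x_2,\dots,x_n$ are affine functions on it. Two distinct $k$-sets of these functions have the same sum of linear parts. Hence the sum of some nonempty set of at most $2k$ first digits is constant on the fibre, and some combination of these digits does not occur there.

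In both cases there is an empty $s$-box with $s\le2k+1$, with one width equal to $2^t/N$ and all other widths equal to 1. Lemma 4(b) gives $A(P)\ge2^{t/(2k+1)}$. □

Taking $k=1$ and $k=\lfloor\log n\rfloor$, we obtain the following.

**Corollary 13.** *For $n\ge3$, every binary digital net satisfies*

$$A(P)\ge\Big(\frac{n-1}2\Big)^{1/3}\quad\text{if }N\ge n,\qquad A(P)\ge c\Big(\frac n{\log n}\Big)^{1/2}\quad\text{if }N\ge n^{\log n}.$$

For $n=8$ and $N=256$, inequality (7) gives $A(8,256)>1.43$. The values observed in [10] for eight particular sets of constants lie between 1.8 and 2.0. No bound of that size can hold for all constants in all dimensions. For $N\ge n$ the loss of binary digital nets grows as a power of $n$, while the least possible loss is asymptotic to $(\log_2n)^{1/3}$. The constants in our constructions are large, and no practical advantage is claimed for small $n$.
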